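# Bethe Convexity and an Approximation Dichotomy for Bipartite Factor Graphs with One Co-Log-Concave Side

Claude

*Autonomous unpublished manuscript*

#### Abstract

The partition function of a bipartite normal factor graph with binary variables is the inner product of two multi-affine polynomials. Huang and Vontobel showed that the Bethe free energy is convex in the edge beliefs when all local polynomials are homogeneous and real stable.

We determine exactly which local functions can be allowed on the left-hand side when the right-hand side ranges over the co-log-concave functions, i.e., those whose polynomial becomes log-concave after complementing all variables. Local functions are nonnegative, may have zeros, and need not be homogeneous. For complexity statements they are rational-valued.

If every left-hand polynomial is log-concave, then the Bethe free energy is convex in the edge beliefs, and the partition function has a fully polynomial randomized approximation scheme. For every left-hand polynomial that is not log-concave, there is a finite set of co-log-concave right-hand functions for which convexity fails and approximation within some exponential factor is NP-hard. Consequently, approximation is also NP-hard for a certain finite set of Lorentzian polynomials used on both sides.

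The algorithm adapts a flow construction developed for the common bases of two matroids. The converse uses an explicit family of functions that exposes any failure of log-concavity.

## I. Introduction

Permanents, mixed discriminants, numbers of common bases of two matroids, and partition functions of ice-type models can all be written as partition functions of bipartite standard normal factor graphs (S-NFGs). The Bethe approximation replaces such a sum by an optimization problem over local beliefs. In general this problem is not convex, and the sum is hard to approximate by any method.

For the permanent, both difficulties disappear. Vontobel [2] proved that the Bethe free energy is convex, and Jerrum, Sinclair, and Vigoda [3] gave a fully polynomial randomized approximation scheme (FPRAS). Huang and Vontobel [1] extended the convexity to homogeneous real stable local polynomials. Earlier, Straszak and Vishnoi [4] had shown that real stability makes the Bethe partition function a lower bound, and had suggested looking for other analytic hypotheses. Log-concavity is a natural candidate [5], [6]. For the unweighted common bases of two matroids, an FPRAS was given in [7].

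These results provide sufficient conditions, and less is known about necessary ones. The fan-out constructions of Feder [8] and McQuillan [9] derive hardness from zeros of the local functions, so they do not apply to positive functions. Cai, Liu, and Lu [10] proved hardness for the six-vertex model in its ordered phases.

This raises the question of where the well-behaved class of [1] ends. We exhibit a larger class that cannot be enlarged further on either side, whether the requirement is Bethe convexity or, assuming NP ≠ RP, approximability. Our contributions are the following.

1) Against co-log-concave right-hand polynomials, a left-hand polynomial always yields a convex Bethe free energy if and only if it is log-concave (Theorem 9).
2) If the left-hand polynomials are log-concave and the right-hand polynomials are co-log-concave, there is an FPRAS. The degrees may be unbounded, provided that each local function comes with a value oracle and one point of its support (Theorem 11).
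3) Every rational left-hand polynomial that is not log-concave makes approximation NP-hard, even within an exponential factor, for a suitable finite set of co-log-concave right-hand polynomials (Theorem 12).
4) Replacing "real stable" by "Lorentzian" on both sides therefore gives an NP-hard problem (Corollary 14).

The "if" part of Item 1 is the argument of [1] under a weaker hypothesis. The recursive flow behind Item 2, with its conserved quadratic quantity (Lemma 21), is an idea that we recall from [7], and we claim no credit for it. We give a self-contained version for weighted, non-homogeneous polynomials, and combine it with annealing in the manner of [3]. To our knowledge, the "only if" part of Item 1 and Items 3 and 4 are new.

Section II defines the S-NFGs. Section III treats the Bethe free energy, and Section IV treats approximation. The proofs are in the appendices.

### A. Basic Notations and Definitions

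Logarithms are natural, $0\log 0\triangleq0$, and $0^0\triangleq1$. We write $H$ for entropy, $\boldsymbol e_v$ for a unit vector, and $\boldsymbol z^{\boldsymbol x}\triangleq\prod_l z_l^{x_l}$. Adding an element $v$ to a set $B$, or removing it, is written $B+v$ or $B-v$.

**Definition 1.** A *local function* is a mapping $f:\{0,1\}^d\to\mathbb R_{\ge0}$, $d\ge1$, that is not identically zero. Its *polynomial* and its *dual polynomial* are

$$p(\boldsymbol z)\triangleq\sum_{\boldsymbol x}f(\boldsymbol x)\,\boldsymbol z^{\boldsymbol x},\qquad p^*(\boldsymbol z)\triangleq\sum_{\boldsymbol x}f(\boldsymbol x)\,\boldsymbol z^{\boldsymbol 1-\boldsymbol x}.$$

We call $p$ *log-concave* if $\log p$ is concave on $\mathbb R_{>0}^d$, and *co-log-concave* if $p^*$ is log-concave.

Lorentzian polynomials are reviewed in Appendix A. In the homogeneous case, co-log-concavity is the multi-affine case of the dually Lorentzian property of [11].

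## II. S-NFGs Based on Log-Concave Polynomials

**Definition 2.** A *bipartite S-NFG* $\mathrm N$ consists of the following objects.

1) A bipartite graph with left-hand nodes $i\in\mathcal I$, right-hand nodes $j\in\mathcal J$, and edge set $\mathcal E$. Parallel edges are allowed.
2) A variable $x_e\in\{0,1\}$ for each edge. The variables at nodes $i$ and $j$ form the vectors $\boldsymbol x(i,:)$ and $\boldsymbol x(:,j)$.
3) Local functions $f_{\mathrm l,i}$ and $f_{\mathrm r,j}$ of these vectors, with polynomials $p_i$ and $q_j$.

Its partition function is

$$Z(\mathrm N)\triangleq\sum_{\boldsymbol x}\ \prod_i f_{\mathrm l,i}(\boldsymbol x(i,:))\prod_j f_{\mathrm r,j}(\boldsymbol x(:,j)).$$

**Definition 3.** The S-NFG $\mathrm N$ is *admissible* if every $p_i$ is log-concave and every $q_j$ is co-log-concave.

**Example 4.** The following S-NFGs are admissible.

1) *Real stable local polynomials.* These are log-concave [1, Lemma 29], and their duals are again real stable. This covers the classes of [1] and [4].
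2) *Common bases.* The basis polynomial of a matroid is log-concave [5], and its dual is the basis polynomial of the dual matroid.
3) *Mixed discriminants.* Write positive semidefinite matrices as $A_j=\sum_k A_{j,k}$, with positive semidefinite terms of rank one. Take one left-hand polynomial $\det(\sum_{j,k}z_{j,k}A_{j,k})$, assumed nonzero, and take $q_j=\sum_k z_{j,k}$.
4) *The six-vertex model with weights $a,b,c$ satisfying the triangle inequalities.* Put $z_1+z_2$ on each edge of a 4-regular graph, and put
$$a(z_1z_2+z_3z_4)+b(z_1z_3+z_2z_4)+c(z_1z_4+z_2z_3)$$
on each vertex. The Hessian has eigenvalues $a+b+c$, $a-b-c$, $b-a-c$, and $c-a-b$, so this quadratic is Lorentzian.

Our converses need only the following right-hand functions.

**Definition 5.** Split the variables into groups of sizes $n_1,\dots,n_s$, and let $k_v$ be the number of ones in group $v$. Let $N$ be an integer with $0\le N\le\sum_v n_v$. Let $w_v(0),\dots,w_v(n_v)$ be positive log-concave sequences. The associated *occupation function* is

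$$f(\boldsymbol x)\triangleq\begin{cases}\prod_v k_v!\,w_v(k_v)&\text{if }\sum_v k_v=N,\\0&\text{otherwise.}\end{cases}$$

The factorials reward putting many ones into the same group. Nevertheless, the following holds.

**Proposition 6.** The dual polynomial of an occupation function is Lorentzian. In particular, the polynomial of an occupation function is co-log-concave.

*Proof.* See Appendix A. ∎

## III. Convexity of the Bethe Free Energy Function

**Definition 7.** Let $f$ be a local function with polynomial $p$, and let $\mathcal N_p$ be the convex hull of the support of $f$. For $\boldsymbol\beta\in\mathcal N_p$, define

$$S_p(\boldsymbol\beta)\triangleq\max_\mu\big(H(\mu)+\mathbb E_\mu\log f\big),\qquad \psi_p(\boldsymbol\beta)\triangleq S_p(\boldsymbol\beta)+\sum_l\beta_l\log\beta_l .$$

The maximum is over the probability mass functions (PMFs) on the support of $f$ with mean $\boldsymbol\beta$.

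Let $F_{\mathrm B,\mathcal E}$ be the Bethe free energy minimized over the node beliefs for given edge beliefs, as in [1, Definition 12]. Assigning one term of each edge entropy to each side gives

$$-F_{\mathrm B,\mathcal E}(\boldsymbol\beta)=\sum_i\psi_{p_i}(\boldsymbol\beta(i,:))+\sum_j\psi_{q_j^*}(\boldsymbol 1-\boldsymbol\beta(:,j)).\tag{1}$$

The next lemma is closely related to Gurvits's log-concavity of capacity [12] and to the characterization of entropic independence in [13].

**Lemma 8.** The polynomial $p$ is log-concave if and only if $\psi_p$ is concave.

*Proof.* See Appendix B. ∎

A non-concave term in (1) could be masked by the other terms. Occupation functions prevent this.

**Theorem 9.**

1) If $\mathrm N$ is admissible, then $F_{\mathrm B,\mathcal E}$ is convex.
2) Suppose that $p$ is not log-concave. Then $F_{\mathrm B,\mathcal E}$ is not convex for some S-NFG without parallel edges whose left-hand polynomials all equal $p$ and whose right-hand functions are occupation functions.

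*Proof.* See Appendix B. ∎

## IV. Approximating the Partition Function

**Definition 10.** An input consists of the graph, a number $\varepsilon\in(0,1)$, and an integer $L$. For each local function, it also includes one point of the support and an oracle that returns the values as fractions of $L$-bit integers. An *FPRAS* runs in time polynomial in $|\mathcal E|$, $L$, and $1/\varepsilon$. With probability at least $3/4$, it returns $Z(\mathrm N)$ within a factor $e^{\varepsilon}$.

Local functions given by tables are a special case.

**Theorem 11.** There is an FPRAS for the partition function of admissible S-NFGs.

*Proof.* See Appendix C. ∎

**Theorem 12.** Let $p$ be the polynomial of a rational-valued local function, and suppose that $p$ is not log-concave. There are a finite set $\mathcal Q$ of rational-valued occupation functions and a constant $c>1$ with the following property. It is NP-hard to approximate $Z(\mathrm N)$ within a factor $c^{|\mathcal E|}$ on S-NFGs without parallel edges whose left-hand polynomials all equal $p$ and whose right-hand functions lie in $\mathcal Q$.

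*Proof.* See Appendix D. ∎

**Corollary 13.** Let $\mathcal P$ be a finite set of polynomials of rational-valued local functions. Consider the following statements about S-NFGs with left-hand polynomials in $\mathcal P$.

1) Every member of $\mathcal P$ is log-concave.
2) $F_{\mathrm B,\mathcal E}$ is convex whenever the right-hand polynomials are co-log-concave.
3) There is an FPRAS for every finite set of rational co-log-concave right-hand polynomials.

Statements 1 and 2 are equivalent and imply Statement 3. If NP ≠ RP, all three are equivalent.

*Proof.* Combine Proposition 6 with Theorems 9, 11, and 12. ∎

Complementing all variables and exchanging the sides gives the corresponding result for the right-hand side. Thus neither class in Definition 3 can be enlarged while the other is kept.

**Corollary 14.** There are a finite set of multi-affine Lorentzian polynomials and a constant $c>1$ such that approximating $Z(\mathrm N)$ within $c^{|\mathcal E|}$ is NP-hard when all local polynomials, on both sides, belong to this set.

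*Proof.* Let $p$ be the polynomial of the occupation function with two groups of size 3, with $N=2$ and $w_v\equiv1$. Setting the variables of the two groups to $1+s$ and $1-s$ gives $p=21+3s^2$, so $p$ is not log-concave. The hard instances of Theorem 12 then contain only occupation functions. Complement all variables and apply Proposition 6. ∎

**Example 15.** Let $p=1+z_1+z_2+\lambda z_1z_2$ with $\lambda\ge0$. The Hessian of $\log p$ is negative semidefinite exactly when $|\lambda-1|\le(1+\lambda z_1)(1+\lambda z_2)$. So the transition in Corollary 13 occurs at $\lambda=2$, whereas real stability ends at $\lambda=1$.

**Remark 16.** Corollary 13 does not classify all pairs of left-hand and right-hand classes, since a smaller right-hand class can tolerate more left-hand polynomials. We make no claim about non-bipartite graphs or about convergence of the sum-product algorithm.

## References

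[1] Y. Huang and P. O. Vontobel, "The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials," 2024.

[2] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, 2004.

[4] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] N. Anari, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids," *Duke Math. J.*, vol. 170, 2021.

[6] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, 2020.

[7] OpenAI, "Approximate counting of common bases of two matroids," preprint, 2026. (Cited from memory; no result of it is assumed here.)

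[8] T. Feder, "Fanout limitations on constraint systems," *Theor. Comput. Sci.*, vol. 255, 2001.

[9] C. McQuillan, "Degree two approximate Boolean #CSPs with variable weights," arXiv:1204.5714.

[10] J.-Y. Cai, T. Liu, and P. Lu, "Approximability of the six-vertex model," in *Proc. SODA*, 2019.

[11] J. Ross, H. Süss, and T. Wannerer, "Dually Lorentzian polynomials," arXiv:2304.08399.

[12] L. Gurvits, "On multivariate Newton-like inequalities," in *Advances in Combinatorial Mathematics*. Springer, 2009.

[13] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, "Entropic independence: optimal mixing of down-up random walks," in *Proc. STOC*, 2022.

[14] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[15] J. Edmonds, "Matroid intersection," *Ann. Discrete Math.*, vol. 4, 1979.

[16] E. Petrank, "The hardness of approximation: gap location," *Comput. Complexity*, vol. 4, 1994.

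## Appendix A: Lorentzian Polynomials

**Definition 17.** A set $\mathcal A$ of integer vectors is *M-convex* if the following holds for all $\boldsymbol\alpha,\boldsymbol\alpha'\in\mathcal A$. Whenever $\alpha_u>\alpha'_u$, there is a $v$ with $\alpha_v<\alpha'_v$ such that $\boldsymbol\alpha-\boldsymbol e_u+\boldsymbol e_v$ and $\boldsymbol\alpha'+\boldsymbol e_u-\boldsymbol e_v$ lie in $\mathcal A$.

A homogeneous polynomial $h$ of degree $n$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and every partial derivative of order $n-2$ has a Hessian with at most one positive eigenvalue [6, Theorem 2.25].

If all edges of a lattice polytope are parallel to vectors $\boldsymbol e_u-\boldsymbol e_v$, then its lattice points form an M-convex set [6], [14].

**Theorem 18.** [6, Sections 2 and 3.1] A nonzero Lorentzian polynomial is log-concave on the positive orthant. The following operations preserve the Lorentzian property:

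1) linear substitutions with nonnegative coefficients;
2) derivatives in nonnegative directions;
3) taking the multi-affine part;
4) polarization, which replaces $y_v^k$ by $\binom{n_v}{k}^{-1}$ times the $k$-th elementary symmetric polynomial in $n_v$ new variables, where $n_v$ is at least the degree in $y_v$.

We also use an elementary fact. If a symmetric matrix $M$ has at most one positive eigenvalue and $\boldsymbol v^{\mathsf T}M\boldsymbol v>0$, then for all $\boldsymbol w$,

$$(\boldsymbol v^{\mathsf T}M\boldsymbol w)^2\ge(\boldsymbol v^{\mathsf T}M\boldsymbol v)(\boldsymbol w^{\mathsf T}M\boldsymbol w).\tag{2}$$

*Proof of Proposition 6.* For $\boldsymbol\alpha\ge\boldsymbol 0$, put $W(\boldsymbol\alpha)\triangleq\prod_v w_v(n_v-\alpha_v)$ if all $\alpha_v\le n_v$, and $W(\boldsymbol\alpha)\triangleq0$ otherwise. With $r\triangleq\sum_v n_v-N$, consider

$$P(\boldsymbol y)\triangleq\sum_{|\boldsymbol\alpha|=r}W(\boldsymbol\alpha)\prod_v\frac{y_v^{\alpha_v}}{\alpha_v!}.$$

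Its support is a slice of a box, which is M-convex. For $|\boldsymbol\alpha|=r-2$, the Hessian of $\partial^{\boldsymbol\alpha}P$ has entries $W(\boldsymbol\alpha+\boldsymbol e_u+\boldsymbol e_v)$, and it vanishes if $W(\boldsymbol\alpha)=0$. Otherwise, put $\rho_v\triangleq W(\boldsymbol\alpha+\boldsymbol e_v)/W(\boldsymbol\alpha)$. Because the $w_v$ are log-concave, the Hessian equals $W(\boldsymbol\alpha)\boldsymbol\rho\boldsymbol\rho^{\mathsf T}$ minus a nonnegative diagonal matrix. Hence $P$ is Lorentzian.

In the polarization of $P$, a monomial with $n_v-k_v$ variables from group $v$ has coefficient $\prod_v k_v!\,w_v(k_v)/n_v!$. This is the dual polynomial, up to a constant factor. ∎

## Appendix B: Proofs of Lemma 8 and Theorem 9

The function $S_p$ is concave and upper semicontinuous on a polytope, hence continuous. The Gibbs variational principle and convex duality give

$$\log p(\boldsymbol z)=\max_{\boldsymbol\beta}\big(S_p(\boldsymbol\beta)+\langle\boldsymbol\beta,\log\boldsymbol z\rangle\big),\qquad S_p(\boldsymbol\beta)=\inf_{\boldsymbol z>\boldsymbol 0}\log\frac{p(\boldsymbol z)}{\boldsymbol z^{\boldsymbol\beta}}.\tag{3}$$

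*Proof of Lemma 8.* Discard the variables that do not occur in $p$. In the relative interior of $\mathcal N_p$, all $\beta_l$ are then positive. Substituting $z_l=\beta_le^{y_l}$ in (3) gives

$$\psi_p(\boldsymbol\beta)=\inf_{\boldsymbol y}\big(\log p(\beta_1e^{y_1},\dots,\beta_de^{y_d})-\langle\boldsymbol\beta,\boldsymbol y\rangle\big).$$

If $p$ is log-concave, this is an infimum of concave functions. Concavity extends to the boundary by continuity.

Conversely, (3) gives

$$\log p(\boldsymbol z)=\max_{\boldsymbol\beta}\Big(\psi_p(\boldsymbol\beta)-\sum_l\beta_l\log\frac{\beta_l}{z_l}\Big).$$

If $\psi_p$ is concave, the expression in parentheses is jointly concave in $(\boldsymbol\beta,\boldsymbol z)$. Its maximum over $\boldsymbol\beta$ is therefore concave in $\boldsymbol z$. ∎

*Proof of Theorem 9.* Item 1 follows from (1) and Lemma 8.

For Item 2, Lemma 8 and continuity give rational points $\boldsymbol a,\boldsymbol b\in\mathcal N_p$, with midpoint $\boldsymbol c$, such that $\psi_p(\boldsymbol a)+\psi_p(\boldsymbol b)>2\psi_p(\boldsymbol c)$. Let $m$ be a large multiple of the denominators of these three points.

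Take two blocks of $m$ copies of $p$. For each $l$, attach the $l$-th edges of all copies to one right-hand node. Give it the occupation function whose two groups are the blocks, with $N=m(a_l+b_l)$ and $w_v\equiv1$.

For $\boldsymbol\beta\in\{\boldsymbol a,\boldsymbol b,\boldsymbol c\}$, assign the edge beliefs $\boldsymbol\beta$ to each copy in the first block and $\boldsymbol\beta'\triangleq\boldsymbol a+\boldsymbol b-\boldsymbol\beta$ to each copy in the second. Put $k_l\triangleq m\beta_l$ and $k'_l\triangleq m\beta'_l$. At these beliefs,

$$S_{q_l}=\log\frac{m!}{(m-k_l)!}+\log\frac{m!}{(m-k'_l)!}+O(\log m).$$

The uniform PMF on the strings with these two counts gives the lower bound. For the upper bound, the counts have entropy at most $\log(m+1)$, and Jensen's inequality applies to the concave sequence $k\mapsto\log(m!/(m-k)!)$.

The edge entropies of a group sum to $\log\binom m{k_l}+O(\log m)$, and likewise for $k'_l$. By Stirling's formula,

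$$\begin{aligned}-F_{\mathrm B,\mathcal E}&=mS_p(\boldsymbol\beta)+mS_p(\boldsymbol\beta')+\sum_l\log(k_l!\,k'_l!)+O(\log m)\\&=m\psi_p(\boldsymbol\beta)+m\psi_p(\boldsymbol\beta')+m(\log m-1)\sum_l(a_l+b_l)+O(\log m).\end{aligned}$$

For large $m$, the value at $\boldsymbol c$ is below the average of the values at $\boldsymbol a$ and $\boldsymbol b$. So $F_{\mathrm B,\mathcal E}$ is not convex. ∎

## Appendix C: Proof of Theorem 11

We first reduce to one Lorentzian polynomial in paired variables. We then analyze a Markov chain that may leave one pair empty and one pair full. Finally, we anneal from a single valid configuration.

### A. Reduction to a Lorentzian Polynomial

**Lemma 19.** Let $P$ be a log-concave polynomial of a local function of $d$ variables. The vectors $(\boldsymbol x,d-|\boldsymbol x|)$, with $\boldsymbol x$ in the support, form an M-convex set. Every nonzero homogeneous component of $P$ is Lorentzian.

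*Proof.* Consider an edge of $\mathcal N_P$ with endpoints $\boldsymbol x,\boldsymbol x'$. Let $j$ count the coordinates with $x_l>x'_l$, and $j'$ those with $x_l<x'_l$. A PMF with mean on this edge is supported on the two endpoints. Thus, up to an affine function of $t$,

$$\psi_P(t\boldsymbol x+(1-t)\boldsymbol x')=(j-1)\,t\log t+(j'-1)(1-t)\log(1-t).$$

By Lemma 8 this is concave, which forces $j,j'\le1$. Every edge of the lifted polytope is therefore parallel to some $\boldsymbol e_u-\boldsymbol e_v$. Its lattice points are exactly the lifted support, which proves the first claim. Fixing the last coordinate preserves M-convexity.

Next, $\partial_lP=\lim_{z_l\to\infty}P/z_l$ is zero or log-concave. By iteration, so is every partial derivative $R$ of $P$. Hence $R\,\nabla^2R\preceq\nabla R\,\nabla R^{\mathsf T}$, and $\nabla^2R$ has at most one positive eigenvalue on the positive orthant. The same holds at the origin by continuity. For a derivative of order $n-2$, the Hessian at the origin is that of the corresponding derivative of the degree-$n$ component. ∎

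Identify $\mathcal E$ with $\{1,\dots,n\}$, where we may assume $n\ge2$. Introduce a *pair* of variables $a_t,b_t$ for each edge $t$. The polynomial

$$\prod_ip_i(\boldsymbol a(i,:))\prod_jq_j^*(\boldsymbol b(:,j))$$

is multi-affine and log-concave. Let $h$ be its component of degree $n$, and write $h(B)$ for the coefficient of a set $B$ of $n$ variables.

For $U\subseteq\mathcal E$, let $\mathcal S(U)$ consist of the sets that contain one variable from each pair in $U$ and nothing else. Then

$$Z\triangleq Z(\mathrm N)=\sum_{B\in\mathcal S(\mathcal E)}h(B).$$

We can find a valid configuration in polynomial time. Start from the given support points. By Lemma 19, single additions or deletions within the support reach a set of size $n$, unless $h=0$. If $h\ne0$, it is Lorentzian and its support is the set of bases of a matroid. A set $A$ is independent exactly when single exchanges increasing $|B\cap A|$ lead to a base containing $A$, so independence can be tested.

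Matroid intersection [15] with the partition into pairs now either proves $Z=0$ or finds $B_0\in\mathcal S(\mathcal E)$ with $h(B_0)>0$. We assume the latter.

### B. Rescaling

Let $\Omega_0$ consist of the sets in $\mathcal S(\mathcal E)$ of positive weight. For $s\ne t$, let $\Omega_{s,t}$ consist of the sets of positive weight in which pair $s$ is empty, pair $t$ is full, and every other pair contributes one variable. Let $Z_{s,t}$ be the total weight of $\Omega_{s,t}$, and put

$$r_{s,t}\triangleq Z_{s,t}/Z,\qquad r_{t,t}\triangleq1,\qquad\rho_t\triangleq\sum_sr_{s,t}.$$

Call $h$ *balanced* if all $r_{s,t}\le8$.

**Lemma 20.** For all $u,s,t$, we have $r_{u,s}r_{s,t}\le r_{u,t}$. Consequently, $\rho_sr_{s,t}\le\rho_t$.

*Proof.* The cases $u=s$ and $s=t$ are trivial. Put $\mathrm D_t\triangleq\partial_{a_t}+\partial_{b_t}$. Applying (2) to the quadratic $\prod_{k\ne s,t}\mathrm D_k\,h$ gives $4Z_{s,t}Z_{t,s}\le Z^2$. This settles the case $u=t$.

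For distinct $u,s,t$, define $M_{k,l}\triangleq\mathrm D_k\mathrm D_l\prod_{j\ne u,s}\mathrm D_j\,h$. This nonnegative matrix has at most one positive eigenvalue, and

$$M_{s,s}=2Z_{u,s},\quad M_{u,t}=2Z_{s,t},\quad M_{s,t}=2Z_{u,t},\quad M_{s,u}=Z.$$

For $\lambda>0$, (2) gives $(\lambda M_{s,u}+M_{s,t})^2\ge2\lambda M_{s,s}M_{u,t}$, which is trivial if $M_{s,s}=0$. Divide by $\lambda$ and take the infimum. This yields $2M_{s,u}M_{s,t}\ge M_{s,s}M_{u,t}$, as required. Summing over $u$ proves the last claim. ∎

For $\boldsymbol\gamma>\boldsymbol 0$, define

$$h^{\boldsymbol\gamma}(B)\triangleq h(B)\prod_t\gamma_t^{\,1-|B\cap\{a_t,b_t\}|}.$$

This polynomial is Lorentzian and agrees with $h$ on $\Omega_0$. Its ratios are $r_{s,t}\gamma_s/\gamma_t$. By Lemma 20, they are at most 4 if each $\gamma_t$ is within a factor 2 of $\rho_t$.

### C. A Transport Inequality

Fix a real function $G$ on the sets of size $n$. For $|F|=n-1$, put

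$$D(F)\triangleq\min_{c\in\mathbb R}\sum_{v\notin F}h(F+v)\,(G(F+v)-c)^2.$$

A *frame* $(F,U)$ consists of a set $U\subseteq\mathcal E$ and a set $F$ of variables outside the pairs of $U$, with $|F|+|U|=n-1$. Let $I$ be the set of variables outside both $F$ and the pairs of $U$. For $v,w\in I$ and $t\in U$, define

$$\begin{aligned}W(v)&\triangleq\sum_{T\in\mathcal S(U)}h(F\cup T+v),\\Y(v)&\triangleq\sum_{T\in\mathcal S(U)}h(F\cup T+v)\,G(F\cup T+v),\\C_t(v,w)&\triangleq\sum_{T\in\mathcal S(U-t)}h(F\cup T+v+w)\qquad(v\ne w),\end{aligned}$$

with $C_t(v,v)\triangleq0$. For $\boldsymbol u\in\mathbb R^I$, put

$$D(F,U)\triangleq\sum_{T\in\mathcal S(U)}D(F\cup T),\qquad Q(\boldsymbol u)\triangleq\sum_vW(v)u_v^2-\sum_{t\in U}\boldsymbol u^{\mathsf T}C_t\boldsymbol u.$$

**Lemma 21.** If $W\ne0$ and $\langle\boldsymbol u,W\rangle=0$, then $Q(\boldsymbol u)\ge0$ and

$$\langle\boldsymbol u,Y\rangle^2\le D(F,U)\,Q(\boldsymbol u).$$

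*Proof.* First suppose that $h(B)>0$ for all $B$ of size $n$. We use induction on $|U|$. For $U=\emptyset$, we have $\langle\boldsymbol u,Y\rangle=\sum_vu_vW(v)(G(F+v)-c)$ for every $c$, and Cauchy–Schwarz applies.

Otherwise, choose $t\in U$. Mark the quantities of the frames $(F+a_t,U-t)$ and $(F+b_t,U-t)$ by superscripts $a$ and $b$. Their index sets are $I+b_t$ and $I+a_t$. The definitions give the following.

- On $I$, we have $W=W^a+W^b$, $Y=Y^a+Y^b$, and $C_s=C_s^a+C_s^b$ for $s\in U-t$.
- At the new indices, $W^a(b_t)=W^b(a_t)$, $Y^a(b_t)=Y^b(a_t)$, and $C_s^a(v,b_t)=C_s^b(v,a_t)$.
- $D(F,U)=D^a+D^b$.

Put $\zeta\triangleq W^a(b_t)>0$ and $\theta\triangleq\sum_{v\in I}u_vW^a(v)/\zeta$. Extend $\boldsymbol u$ to $\boldsymbol u^a\triangleq(\boldsymbol u,-\theta)$ and $\boldsymbol u^b\triangleq(\boldsymbol u,\theta)$. These vectors are orthogonal to $W^a$ and $W^b$, respectively. The terms linear in the new coordinates cancel, so

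$$\begin{aligned}\langle\boldsymbol u^a,Y^a\rangle+\langle\boldsymbol u^b,Y^b\rangle&=\langle\boldsymbol u,Y\rangle,\\Q^a(\boldsymbol u^a)+Q^b(\boldsymbol u^b)&=Q(\boldsymbol u)+\boldsymbol u^{\mathsf T}C_t\boldsymbol u+2\theta^2\zeta.\end{aligned}\tag{4}$$

Let $M$ be the Hessian of $\prod_{v\in F}\partial_v\prod_{s\in U-t}\mathrm D_s\,h$, restricted to $I+a_t+b_t$. It has at most one positive eigenvalue. Its diagonal is zero, its block on $I$ is $C_t$, and

$$M(v,a_t)=W^a(v),\qquad M(v,b_t)=W^b(v),\qquad M(a_t,b_t)=\zeta.$$

The vector $\boldsymbol e_{a_t}+\boldsymbol e_{b_t}$ has quadratic value $2\zeta>0$. It is $M$-orthogonal to $\boldsymbol\xi\triangleq\boldsymbol u+\theta(\boldsymbol e_{a_t}-\boldsymbol e_{b_t})$. By (2),

$$0\ge\boldsymbol\xi^{\mathsf T}M\boldsymbol\xi=\boldsymbol u^{\mathsf T}C_t\boldsymbol u+2\theta^2\zeta.$$

Hence $Q\ge Q^a+Q^b\ge0$. By (4), induction, and Cauchy–Schwarz,

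$$|\langle\boldsymbol u,Y\rangle|\le\sqrt{D^aQ^a}+\sqrt{D^bQ^b}\le\sqrt{D(F,U)\,Q}.$$

For general $h$, add $\eta$ times the sum of all variables to each variable, and take the multi-affine part. By Theorem 18 the result is Lorentzian, and it has full support. Apply the proven case to the projection of $\boldsymbol u$ orthogonal to the perturbed $W$, and let $\eta\to0$. Since $W\ne0$, all quantities converge. ∎

### D. The Markov Chain

Let $\Omega\triangleq\Omega_0\cup\bigcup_{s\ne t}\Omega_{s,t}$, and let $h(\Omega)$ be its total weight. Put $\pi\triangleq h/h(\Omega)$ and $\nu\triangleq\pi(\cdot\mid\Omega_0)$.

From a state $B$, choose two variables $v,w$ independently and uniformly. If $v\in B$, $w\notin B$, and $B'\triangleq B-v+w\in\Omega$, move to $B'$ with probability $h(B')/(h(B)+h(B'))$. Otherwise, stay. This chain is reversible with respect to $\pi$. It stays put with probability at least $3/4$, so its eigenvalues are nonnegative.

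**Lemma 22.** Let $h$ be balanced, and let $\varphi:\Omega\to[0,1]$ be constant on each $\Omega_{s,t}$. Start the chain from a distribution bounded by $2\nu$, and let $\hat\varphi$ be the average of $\varphi$ over the first $T$ states. Then, with $K\triangleq400n^{9/2}$,

$$\mathbb E\,(\hat\varphi-\mathbb E_\pi\varphi)^2\le32n^2K^2/T.$$

*Proof.* Let $\mathfrak E$ be the Dirichlet form of the chain. We first show that every $G:\Omega\to\mathbb R$ satisfies

$$|\operatorname{Cov}_\pi(\varphi,G)|\le K\sqrt{\mathfrak E(G)}.\tag{5}$$

We may assume $\mathbb E_\nu G=0$, and we extend $G$ by zero outside $\Omega$.

Put $\mathcal D\triangleq\sum_s\sum_{F\in\mathcal S(\mathcal E-s)}D(F)$. For these $F$, every $F+v$ of positive weight lies in $\Omega$. Writing a variance as a sum over pairs bounds $D(F)$ by the sum of

$$\frac{h(B)h(B')}{h(B)+h(B')}\,(G(B)-G(B'))^2$$

over the unordered pairs in $\Omega$ with $B\cap B'=F$. Therefore $\mathcal D\le4n^2h(\Omega)\,\mathfrak E(G)$.

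*Valid configurations.* Reveal a sample from $\nu$ one pair at a time. At step $s$, the revealed set $F$ and $U\triangleq\{s+1,\dots,n\}$ form a frame. If $W(a_s)W(b_s)=0$, the conditional mean of $G$ does not change. Otherwise, let $\Delta_F$ be the difference of the two possible new conditional means. Lemma 21 with $\boldsymbol u=W(b_s)\boldsymbol e_{a_s}-W(a_s)\boldsymbol e_{b_s}$ gives

$$W(a_s)W(b_s)\Delta_F^2\le D(F,U)\Big(W(a_s)+W(b_s)+2\sum_{t>s}C_t(a_s,b_s)\Big).$$

Summed over $F$, the last factor is at most $Z+2\sum_{t>s}Z_{t,s}\le17nZ$. So $Z$ times the expected absolute change at step $s$ is

$$\sum_F\frac{2W(a_s)W(b_s)}{W(a_s)+W(b_s)}|\Delta_F|\le\sum_F\sqrt{W(a_s)W(b_s)}\,|\Delta_F|\le\sqrt{17nZ\mathcal D}.$$

Adding the $n$ steps gives

$$A\triangleq\sum_{B\in\Omega_0}h(B)|G(B)|\le5n^{3/2}\sqrt{Z\mathcal D}.\tag{6}$$

*The other classes.* Fix $s\ne t$. Choose $v$ in pair $s$ and $w$ in pair $t$ so that the sets in $\Omega_0$ containing both have weight at least $Z/4$. Let $w'$ be the partner of $w$.

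In the frame $(\{w\},\mathcal E-s-t)$, we have $W(v)\ge Z/4$ and $W(w')=Z_{s,t}$. Thus $\kappa\triangleq W(w')/W(v)\le32$. Also $C_k(v,w')\le Z_{k,t}\le8Z$. For $\boldsymbol u=\boldsymbol e_{w'}-\kappa\boldsymbol e_v$, it follows that $Q(\boldsymbol u)\le(8+256+512n)Z\le776nZ$. Lemma 21 and $|Y(v)|\le A$ give

$$\Big|\sum_{B\in\Omega_{s,t}}h(B)G(B)\Big|\le\sqrt{776nZ\mathcal D}+32A\le188n^{3/2}\sqrt{Z\mathcal D}.\tag{7}$$

The function $\varphi-\mathbb E_\pi\varphi$ is bounded by 1 in absolute value and is constant on each $\Omega_{s,t}$. So (6) and (7) bound the covariance by $200n^{7/2}\sqrt{Z\mathcal D}/h(\Omega)$, which proves (5).

*Time averages.* Expand $\varphi-\mathbb E_\pi\varphi=\sum_kc_k\chi_k$ in orthonormal eigenfunctions with eigenvalues $\lambda_k$. Taking $G=\chi_k$ in (5) shows that $c_k=0$ whenever $\lambda_k=1$. Taking $G=\sum_{\lambda_k<1}c_k\chi_k/(1-\lambda_k)$ gives

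$$\sum_{\lambda_k<1}\frac{c_k^2}{1-\lambda_k}\le K^2.$$

Summing autocovariances now bounds the variance of $\hat\varphi$ by $2K^2/T$ for a stationary start. Finally, balance gives $\pi(\Omega_0)\ge1/(8n^2)$, so $2\nu\le16n^2\pi$. ∎

### E. The Algorithm

Put $\lambda_0\triangleq0$ and $\lambda_k\triangleq(1+\frac1{2n})^{k-J}$ for $1\le k\le J$. Define

$$h_k(B)\triangleq h(B)\,\lambda_k^{|B\setminus B_0|}.$$

These polynomials are Lorentzian. Let $Z_k$ be the weight of $\Omega_0$ under $h_k$, and let $\nu_k$ be the corresponding distribution on $\Omega_0$.

The nonzero coefficients of $h$ lie between $2^{-2nL}$ and $2^{2nL}$. We can therefore choose $J=O(n^2L)$ so that the sets other than $B_0$ have total $h_1$-weight at most $h(B_0)$. Then:

- $Z_0=h(B_0)$, $Z_J=Z$, and $h_1$ is balanced;
- $h_{k-1}\le h_k$, $Z_k\le2Z_{k-1}$, and $\nu_{k-1}\le2\nu_k$ for $k\ge1$;
- $h_k\le2h_{k-1}$ for $k\ge2$.

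The algorithm has $J$ phases. Phase $k$ begins with stored vectors $\boldsymbol\gamma_1=\boldsymbol 1,\boldsymbol\gamma_2,\dots,\boldsymbol\gamma_k$ such that each $h_l^{\boldsymbol\gamma_l}$ is balanced. It uses fresh randomness.

1) Start at $B_0$. For $l=1,\dots,k-1$, generate $T$ states of the chain for $h_l^{\boldsymbol\gamma_l}$. Choose uniformly one of the times spent in $\Omega_0$, of which time zero is one, and continue from that state.
2) Generate $T$ states of the chain for $h_k^{\boldsymbol\gamma_k}$. Record the averages of $\mathbb 1_{\Omega_0}$, of $\mathbb 1_{\Omega_0}h_{k-1}/h_k$, and, for each $t$, of the indicator of $\Omega_0\cup\bigcup_{s\ne t}\Omega_{s,t}$.
3) Divide the other averages by the first. This estimates $Z_{k-1}/Z_k$ and the numbers $\rho_t$ of $h_k^{\boldsymbol\gamma_k}$. Round the latter estimates to the nearest powers of two on a logarithmic scale. Multiply $\boldsymbol\gamma_k$ by them entrywise to obtain $\boldsymbol\gamma_{k+1}$.

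The output is $h(B_0)$ divided by the product of the estimated ratios, or zero if that product vanishes.

To analyze a phase, put $\delta\triangleq(32n^2K^2/T)^{1/2}$ and condition on the earlier phases being successful. Suppose that a run in Step 1 starts exactly from $\nu_{l-1}$. Let $\alpha$ and $\omega$ be the stationary probabilities of a subset of $\Omega_0$ and of $\Omega_0$, and let $\hat\alpha,\hat\omega$ be their empirical frequencies. Since $\hat\alpha\le\hat\omega$, Lemma 22 gives

$$\mathbb E\Big|\frac{\hat\alpha}{\hat\omega}-\frac\alpha\omega\Big|\le\frac{\mathbb E|\hat\alpha-\alpha|+\mathbb E|\hat\omega-\omega|}{\omega}\le16n^2\delta.$$

The selected state is therefore within $16n^2\delta$ of $\nu_l$ in total variation. These errors add, so Step 2 starts within $16n^2J\delta$ of $\nu_{k-1}$.

Each of the $n+2$ recorded functions satisfies the hypothesis of Lemma 22 and has stationary mean at least $1/(16n^2)$. Put $\eta\triangleq\varepsilon/(10J)$. By Markov's inequality, all their averages have relative error at most $\eta$, except with probability

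$$16n^2J\delta+16(n+2)n^2\delta/\eta.$$

A value of $T$ polynomial in $n$, $J$, and $1/\varepsilon$ makes this at most $1/(5J)$.

In a successful phase, every quotient is accurate within a factor $e^{3\eta}<\sqrt2$. The rounded values are then within a factor 2 of the $\rho_t$. By Lemma 20, $h_k^{\boldsymbol\gamma_{k+1}}$ has ratios at most 4, so $h_{k+1}^{\boldsymbol\gamma_{k+1}}$ is balanced.

With probability at least $4/5$, all phases succeed, and the output is within a factor $e^{3J\eta}\le e^\varepsilon$ of $Z$. All numbers have polynomial bit length. The random choices can be simulated with fair bits with total error below $1/20$. ∎

## Appendix D: Proof of Theorem 12

The proof turns a large block of copies of $p$ into a system with two dominant states, and then uses the blocks as Boolean variables.

### A. Isolating Two States

**Lemma 23.** If $p$ is not log-concave, there are continuous concave functions $\omega_l:[0,1]\to\mathbb R$ such that

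$$\Psi(\boldsymbol\beta)\triangleq\psi_p(\boldsymbol\beta)+\sum_l\omega_l(\beta_l)$$

has maximum zero on $\mathcal N_p$, attained at exactly two points $\boldsymbol a,\boldsymbol b$. These points differ in at least two coordinates.

*Proof.* By Lemma 8, $\phi\triangleq\psi_p-\epsilon\|\boldsymbol\beta\|^2$ is not concave for small $\epsilon>0$. By continuity, its concave envelope exceeds it at some relative interior point. Take an affine function $\ell$ supporting the envelope there. That point is a convex combination of points where $\phi=\ell$, and is not itself such a point. So the set $\mathcal K$ of maximizers of $\phi-\ell$ has at least two elements.

Choose distinct $\boldsymbol a,\boldsymbol b\in\mathcal K$ that differ in as few coordinates as possible. Put

$$\Psi\triangleq\phi-\ell-\epsilon'\sum_l(\beta_l-a_l)^2(\beta_l-b_l)^2.$$

For sufficiently small $\epsilon'>0$, the difference $\Psi-\psi_p$ is a sum of concave functions of single coordinates. The maximizers of $\Psi$ are the points of $\mathcal K$ with $\beta_l\in\{a_l,b_l\}$ for all $l$. A third such point would differ from $\boldsymbol a$ in fewer coordinates than $\boldsymbol b$ does, so there are exactly two.

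Suppose that $\boldsymbol a$ and $\boldsymbol b$ differ only in coordinate $l$. Mix their optimal PMFs using a fair bit $\sigma$. The entropy gain is $I(\sigma;\boldsymbol x)\ge I(\sigma;x_l)$. The binary entropy of $\beta$ plus $\beta\log\beta$ equals $-(1-\beta)\log(1-\beta)$, which is concave. Hence $\psi_p$ at the midpoint is at least the average of $\psi_p(\boldsymbol a)$ and $\psi_p(\boldsymbol b)$. The midpoint would then be a third maximizer of $\Psi$, a contradiction. ∎

Renumber the coordinates so that $a_1\ne b_1$ and $a_2\ne b_2$.

### B. The Construction

We use the gap version of bounded three-dimensional matching [16]. There are constants $\Delta$ and $\epsilon_0>0$ for which the following is NP-hard. We are given triples on $N_0$ elements, with each element in at most $\Delta$ triples, and must distinguish between two cases:

- some disjoint triples cover all elements;
- any disjoint triples leave at least $\epsilon_0N_0$ elements uncovered.

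We may assume that each element $e$ lies in $d_e\ge1$ triples.

For each triple $T$, create a block $T$ of size 3 and three blocks $(T,e)$, $e\in T$, of size 1. Give each block $v$ a twin $\bar v$ of the same size $s_v$. The sizes of all blocks sum to at most $4\Delta N_0$.

For each coordinate $l$ of $p$, partition the blocks into *constraints*. A constraint is a set $C$ of blocks with a target $\tau$. Bits $\sigma_v$ satisfy it if $\sum_{v\in C}s_v\sigma_v=\tau$.

1) For $l=1$, the four blocks of each triple form a constraint with target 3. So do their four twins.
2) For $l=2$, the blocks $(T,e)$ with a given $e$ form a constraint with target 1. Their twins form one with target $d_e-1$.
3) For every $l$, each block $v$ not yet placed forms the constraint $\{v,\bar v\}$ with target $s_v$.

An exact cover gives a satisfying assignment. Set $\sigma_{(T,e)}=1$ and $\sigma_T=0$ for the chosen triples, and the opposite values for the other triples. Give twins complementary bits.

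We now fix the constants. Put

$$\rho\triangleq\frac{\min_{l=1,2}|a_l-b_l|}{8\max\{6,\Delta\}}.$$

By compactness, there is a $\kappa>0$ such that $\Psi\le-\kappa$ at all points whose $\ell_\infty$-distance from both $\boldsymbol a$ and $\boldsymbol b$ is at least $\rho$. Put $\kappa'\triangleq\kappa\epsilon_0/(6\Delta+3)$ and $\eta\triangleq\kappa'/(8\Delta)$.

Approximate the optimal PMFs at $\boldsymbol a$ and $\boldsymbol b$ by rational PMFs on the support of the local function $f$ of $p$. Choose them so that their means $\boldsymbol a',\boldsymbol b'$ lie within $\rho$ of $\boldsymbol a,\boldsymbol b$, and so that each such PMF $\mu$, with mean $\boldsymbol\beta$, satisfies

$$H(\mu)+\mathbb E_\mu\log f+\sum_l\big(\beta_l\log\beta_l+\omega_l(\beta_l)\big)\ge-\eta.\tag{8}$$

Let $m$ be a large multiple of the denominators of both PMFs.

For $M\in\{m,3m\}$, the sequence $(e/M)^k\exp(M\omega_l(k/M))$, $0\le k\le M$, is log-concave. Choose a positive rational log-concave sequence $w_{l,M}$ within a factor 2 of it. This can be done by approximating its first term and its nonincreasing successive ratios.

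The S-NFG has $s_vm$ left-hand copies of $p$ for each block $v$. It has one right-hand node for each constraint $(C,\tau)$ of each coordinate $l$. This node is attached to the $l$-th edges of all copies in the blocks of $C$. Its function is the occupation function whose groups are those blocks, with sequences $w_{l,s_vm}$ and total

$$N=m\Big(a'_l\sum_{v\in C}s_v+\tau\,(b'_l-a'_l)\Big).\tag{9}$$

There are no parallel edges. For fixed $m$, only finitely many right-hand functions occur, and $|\mathcal E|=O(N_0)$.

### C. The Gap

For a block of $M=s_vm$ copies, let $k_{v,l}$ count the ones on its $l$-th edges. Then $Z(\mathrm N)$ is the sum of $\prod_vA_v(\boldsymbol k_v)$ over the counts satisfying (9), where

$$A_v(\boldsymbol k)\triangleq\big([\boldsymbol z^{\boldsymbol k}]\,p^M\big)\prod_lk_l!\,w_{l,M}(k_l).$$

The coefficient $[\boldsymbol z^{\boldsymbol k}]\,p^M$ vanishes unless $\boldsymbol k/M\in\mathcal N_p$. In that case it is at most $\exp(MS_p(\boldsymbol k/M))$, by (3). Stirling's formula gives

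$$\log A_v(\boldsymbol k)\le M\Psi(\boldsymbol k/M)+O(\log m).\tag{10}$$

For $\boldsymbol k=M\boldsymbol a'$ or $M\boldsymbol b'$, keep only the configurations whose empirical distribution is the chosen rational PMF. By (8),

$$\log A_v(\boldsymbol k)\ge-M\eta-O(\log m).\tag{11}$$

The implied constants do not depend on $m$ or on the instance.

*An exact cover exists.* Take a satisfying assignment. Set $\boldsymbol k_v=s_vm\boldsymbol a'$ if $\sigma_v=0$, and $\boldsymbol k_v=s_vm\boldsymbol b'$ if $\sigma_v=1$. These counts satisfy (9), so (11) gives

$$\log Z(\mathrm N)\ge-\tfrac12\kappa'mN_0-O(N_0\log m).\tag{12}$$

*Every packing leaves at least $\epsilon_0N_0$ elements uncovered.* Consider any counts of positive weight satisfying (9). Call a block *good* if $\boldsymbol k_v/(s_vm)$ is within $\rho$ of $\boldsymbol a$ or of $\boldsymbol b$, and assign it the bit 0 or 1 accordingly.

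If all blocks of a constraint with $l\in\{1,2\}$ are good, then (9) gives

$$\Big|\sum_{v\in C}s_v\sigma_v-\tau\Big|\cdot|b'_l-a'_l|\le2\rho\max\{6,\Delta\}<|b'_l-a'_l|.$$

The first factor is an integer, so the bits satisfy the constraint.

Call an element *clean* if every triple containing it has four good blocks. In a triple with four good blocks, the three bits $\sigma_{(T,e)}$ agree. A clean element lies in exactly one triple in which these bits are 1.

Select the triples with three clean elements and these bits equal to 1. They are disjoint. Every uncovered element is unclean or shares a triple with an unclean element. Each bad block makes at most three elements unclean, so it accounts for at most $3(2\Delta+1)$ uncovered elements.

There are therefore at least $\epsilon_0N_0/(6\Delta+3)$ bad blocks. Each contributes at most $-\kappa m+O(\log m)$ in (10), and every other block contributes at most $O(\log m)$. The number of choices of counts is $\exp(O(N_0\log m))$. Hence

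$$\log Z(\mathrm N)\le-\kappa'mN_0+O(N_0\log m).\tag{13}$$

For a sufficiently large fixed $m$, the bounds (12) and (13) differ by at least $\kappa'mN_0/4$. Since $|\mathcal E|=O(N_0)$, there is a constant $c>1$ such that an approximation within $c^{|\mathcal E|}$ distinguishes the two cases. ∎
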